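\documentclass[letterpaper,10pt]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Jcal}{\mathcal{J}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\bj}{\boldsymbol{j}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
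\numberwithin{equation}{section}

\title{Learning low-dimensional models of nonlinear dynamical systems from a nearly optimal number of noisy queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work determines how many noisy queries of a high-dimensional nonlinear system are needed to learn a reduced model, including its basis, that is accurate for all admissible inputs and all times. The systems are polynomial or analytic, and the Kolmogorov $n$-widths of their reachable states decay as $n^{-\alpha}$, up to a term proportional to the size of perturbations. No contractivity is assumed and the dynamics may be chaotic. An active method learns a model of dimension $\eps^{-1/\alpha-o(1)}$ whose trajectories satisfy the high-dimensional equations up to a residual $\eps$ at every time step. With noise variance $\sigma^2$ in each of $N$ components, it makes $\eps^{-1/\alpha-o(1)}+N\sigma^2\eps^{-\max\{2,1/\alpha\}-o(1)}$ queries in total. These exponents are optimal and do not depend on the degree of the nonlinearity. For polynomial systems with $\alpha>1/2$ and a fixed noise level, learning the whole dynamics costs only a constant factor more than denoising one state. In contrast, methods that sample only along trajectories need at least of the order of $N\sigma^2\eps^{-2-1/\alpha}$ queries in the worst case.
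\end{abstract}

\section{Introduction}

A reduced model learned from noisy data has to stay faithful to the high-dimensional system over long times and for inputs not seen in training. Uy, Wang, Wen, and Peherstorfer \cite{UWWP} showed that the error of operator-inference models is controlled by a noise-to-signal ratio, and that it pays to choose the queries actively. Their analysis takes the basis as given, compares with the Galerkin model, has constants that grow with time, and needs of the order of $n^\ell$ queries for a model of dimension $n$ and degree $\ell$. In this work, we determine the cost of learning basis and dynamics together, with the error measured against the high-dimensional system, uniformly in time and in the inputs. Suppose that the system is analytic and that the states reachable under perturbations of size $\delta$ have Kolmogorov widths $O(n^{-\alpha}+\delta)$. Theorem~\ref{thm:main} shows that, for every $\gamma>0$,
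\begin{equation}\label{eq:intro}
K\le C\left(\eps^{-1/\alpha-\gamma}+N\sigma^2\,\eps^{-\max\{2,1/\alpha\}-\gamma}\right)
\end{equation}
queries give, at any fixed confidence, a model of dimension $C\eps^{-1/\alpha-\gamma}$ whose residual never exceeds $\eps$. Here $N\sigma^2$ is the expected squared norm of the noise, and $C$ is independent of the state dimension, the input dimension, and the time horizon. Theorem~\ref{thm:lower} gives the matching lower bound with $\gamma=0$, already for stable quadratic systems with one input.

The bounds have three consequences. First, without noise, $n^{1+o(1)}$ queries attain the accuracy $n^{-\alpha}$ of the best $n$-dimensional subspace, whatever the degree. Second, at a fixed noise level the optimal error is $K^{-\min\{\alpha,1/2\}+o(1)}$, and it is exactly of order $K^{-1/2}$ for polynomial systems with $\alpha>1/2$. Third, selecting states from trajectories, which is the design principle of \cite{UWWP}, cannot beat $K^{-\alpha/(2\alpha+1)}$. At $\alpha=1/2$, the exponent familiar from transport problems \cite{OR}, the last two rates are $K^{-1/2+o(1)}$ and $K^{-1/4}$.

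The main obstacle is that the set on which the dynamics must be learned is generated by the learned model itself. Errors of size $\eps$ move the states a multiple of $\eps$ away from every good subspace. Projecting them back is a larger error, which moves them further still. We break this cycle with an averaging identity (Proposition~\ref{prop:avg}). After $m$ accurate time steps, a state is, up to second order, the mean of $m+1$ perturbed states, and $m$ of these are compressible to any accuracy.

Operator inference was introduced in \cite{PW} and is surveyed in \cite{KPW}. Re-projection \cite{Peh} recovers the Galerkin operators from noise-free queries, and \cite{RSS} does so with the minimal number of queries, which is of order $n^\ell$. We use fewer because we do not recover all operator entries. Training parameters are selected actively in \cite{MGC}. Active identification with known finite-dimensional features is analyzed in \cite{MJR}. Greedy algorithms construct bases at the rate of the Kolmogorov widths \cite{Binev,Haasdonk}, but they take exact snapshots as input and do not learn the dynamics. For learning a holomorphic operator on a prescribed set or distribution of arguments, optimal rates are known without noise \cite{ADM} and with noise \cite{HWZ}; see the survey \cite{BFN}. These results concern one application of the operator, so its errors do not feed back into its arguments. We are not aware of an earlier result that gives time-uniform reduced models at the Kolmogorov rate under our assumptions, even if the equations are known.

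Several ingredients come from earlier work. The localization and the dyadic splitting in Section~\ref{sec:step} follow Cohen and DeVore \cite{CD}, and the truncation is a hyperbolic cross \cite{DTU}. That holomorphic maps preserve the decay exponent of widths is a theorem of Li and Zhang \cite{LZ}, of which Corollary~\ref{cor:image} is a version with uniform constants. The benefit of exciting weak directions more strongly than the test data do is known for linear operators \cite{dHKNS}. Querying only when a simulation leaves the learned region is the principle of in situ adaptive tabulation \cite{Pope} and of ``knows what it knows'' learning \cite{KWIK}. The averaging identity is inspired by Perron's resonance argument for linear differential equations \cite{Perron}.

Section~\ref{sec:prelim} states the assumptions. Section~\ref{sec:step} constructs a procedure that learns a single time step on an unknown compressible set. Section~\ref{sec:active} turns it into a model for all times and proves the main theorem. Lower bounds are derived in Section~\ref{sec:lower}.

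\section{Preliminaries}\label{sec:prelim}

Section~\ref{sec:queries} describes the data, Section~\ref{sec:class} the class of systems, and Section~\ref{sec:tech} two facts about widths. Norms of vectors are Euclidean, and $P_\Ecal$ is the orthogonal projection onto a subspace $\Ecal$.

\subsection{Noisy queries and operator inference}\label{sec:queries}

Consider the system
\begin{equation}\label{eq:sys}
x_{k+1}=f(x_k,u_k),\qquad x_k\in\R^N,\quad u_k\in\R^p,\quad p\le N,
\end{equation}
with an unknown Borel map $f$. As in \cite{UWWP}, a \emph{query} at $z=(x,u)$ returns $f(z)+\xi$, where $\xi\sim\mathcal N(0,\sigma^2I_N)$ is independent of the past and $\sigma\ge0$. For a failure probability $\vartheta\in(0,1)$, set
\[
\nu^2=\sigma^2\bigl(N+\log(1/\vartheta)\bigr).
\]
Operator inference with re-projection fixes a matrix $V\in\R^{N\times n}$ with orthonormal columns, queries at states in its range, and fits the Galerkin model $V^Tf(V\cdot,\cdot)$ by least squares. For degree $\ell$, the analysis in \cite{UWWP} requires at least $p+\sum_{j=1}^\ell\binom{n+j-1}{j}$ queries. In our setting no basis is given, and all data are counted.

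\subsection{Perturbed trajectories and Kolmogorov widths}\label{sec:class}

A \emph{scenario} consists of an initial condition $x_0$ and a finite or infinite input sequence $u_0,u_1,\dots$. A family of admissible scenarios is fixed. A \emph{$\delta$-trajectory} of a scenario is a sequence $(y_k)$, indexed like the inputs, with
\[
\|y_0-x_0\|\le\delta,\qquad \|y_{k+1}-f(y_k,u_k)\|\le\delta .
\]
It is thus an exact solution of \eqref{eq:sys} under a forcing of size at most $\delta$. An initial segment of a $\delta$-trajectory can always be completed by exact steps. Let $\Mcal_\delta$ be the set of all pairs $(y_k,u_k)$ on $\delta$-trajectories of admissible scenarios. The Kolmogorov width of a set $\Scal$ is $d_n(\Scal)=\inf_{\dim\Ecal\le n}\sup_{z\in\Scal}\dist(z,\Ecal)$.

We make two assumptions, with constants $\alpha>0$, $\Lambda,\tau,B\ge1$, and $r\in(0,1]$.
\begin{itemize}
\item[(A1)] $d_n(\Mcal_\delta)\le\Lambda(n+1)^{-\alpha}+\tau\delta$ for all $n\ge0$ and $0\le\delta\le r$.
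\item[(A2)] For every $z\in\Mcal_r$, the restriction of $f$ to the open ball of radius $r$ around $z$ extends holomorphically to the corresponding complex ball, with norm at most $B$.
\end{itemize}
Let $\ell\ge1$ bound the degree if $f$ is a polynomial, and set $\ell=\infty$ otherwise. The \emph{class constants} $\alpha,\Lambda,\tau,B,r,\ell$ and the noise level $\sigma$ are known to the method. Constants $C$ may change from line to line. They never depend on $N$, $p$, $\sigma$, $\vartheta$, the accuracy, or time.

If the widths of the exact states $\Mcal_0$ decay as required, then (A1) follows from incremental stability:
\begin{equation}\label{eq:inc}
\|y_k-x_k\|\le\tau\delta\quad\text{for all $k$ and all $\delta$-trajectories with $\delta\le r$},
\end{equation}
where $(x_k)$ is the exact trajectory of the same scenario. This covers contractive systems, and Lipschitz systems on a bounded horizon. Assumption (A1) is much weaker than \eqref{eq:inc}, however. Let $\Ucal$ be the set of admissible input values. Suppose that a set $\Acal$ contains the initial conditions and that $\dist(f(x,u),\Acal)\le\rho\dist(x,\Acal)$ with $\rho<1$, for $u\in\Ucal$ and $x$ within a fixed distance of $\Acal$. For small $\delta$, the $\delta$-trajectories stay within $\delta/(1-\rho)$ of $\Acal$. Hence (A1) holds if the widths of $\Acal\times\Ucal$ decay as $n^{-\alpha}$, whatever the dynamics inside $\Acal$.

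For $c\in\Mcal_r$, write the Taylor series with symmetric $q$-linear maps $T_q$ as
\begin{equation}\label{eq:taylor}
f(c+rw)=\sum_{q\ge0}T_q[w,\dots,w],\qquad \|T_q[w,\dots,w]\|\le B\|w\|^q,\qquad\|w\|<1,
\end{equation}
where the bound is Cauchy's estimate. With $L=1+2B/r^2$, it follows for $\|v\|\le r/2$ that
\begin{equation}\label{eq:lip}
\|f'(c)\|\le L,\qquad\|f(c+v)-f(c)\|\le L\|v\|,\qquad\|f(c+v)-f(c)-f'(c)v\|\le L\|v\|^2 .
\end{equation}

\subsection{Compressible sets}\label{sec:tech}

Let $n(\Scal,t)$ be the least dimension of a subspace within distance $t$ of every point of $\Scal$. For $\Gamma\ge1$ and $\beta>0$, call $\Scal$ \emph{$(\Gamma,\beta)$-compressible} if its points have norm at most $\Gamma$ and $n(\Scal,t)\le\Gamma t^{-\beta}$ for all $t\in(0,1]$. Taking $n=0$ and $n=\lfloor(\Lambda/t)^{1/\alpha}\rfloor$ in (A1) shows that the points of $\Mcal_r$ have norm at most $\Lambda+\tau$ and that
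\begin{equation}\label{eq:dim}
n(\Mcal_\delta,\tau\delta+t)\le(\Lambda/t)^{1/\alpha},\qquad t>0,\quad 0\le\delta\le r .
\end{equation}
The same bound holds for the state components and for the input components. In particular, $\Ucal$ and the set of initial conditions are $(C,1/\alpha)$-compressible.

For $\delta>0$ the set $\Mcal_\delta$ contains an $N$-dimensional ball, so it is not compressible uniformly in $N$. Its low-dimensional slices are.

\begin{lemma}\label{lem:slice}
Let $A\ge1$, $\beta\ge1/\alpha$, $\eps>0$, and $\delta\le\min\{r,A\eps\}$. If $\Ecal\subset\R^N$ is a subspace with $\dim\Ecal\le A\eps^{-\beta}$, then $\{(x,u)\in\Mcal_\delta:x\in\Ecal\}$ is $(\Gamma,\beta)$-compressible, where $\Gamma$ depends only on $A$, $\beta$, and the class constants.
\end{lemma}

\begin{proof}
Call the set $\Scal$ and let $t\le1$. If $t\ge2\tau A\eps$, then $n(\Scal,t)\le(2\Lambda/t)^{1/\alpha}$ by \eqref{eq:dim}. Otherwise, $n(\Scal,t)\le\dim\Ecal+n(\Ucal,t)\le A(2\tau A/t)^\beta+(\Lambda/t)^{1/\alpha}$.
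\end{proof}

The subspaces below are grown by adding a vector whenever it is far from the current span. A determinant argument of the kind used for greedy algorithms \cite{DPW} bounds their dimensions.

\begin{lemma}\label{lem:count}
Let $0<t\le\Gamma$. Suppose that $z_1,\dots,z_k$ have norm at most $\Gamma$, lie within $t/2$ of a subspace $\Ecal$, and satisfy $\dist(z_i,\spn\{z_1,\dots,z_{i-1}\})>t$ for all $i$. Then $k\le2\dim(\Ecal)\log_2(2\Gamma/t)$.
\end{lemma}

\begin{proof}
Let $Z=[z_1,\dots,z_k]$, so that $\det(Z^TZ)\ge t^{2k}$. Let $\Pi$ be the orthogonal projection of $\R^k$ onto the row space of $P_\Ecal Z$. Set $\lambda=t/(2\Gamma)$ and $Y=Z(\lambda\Pi+I-\Pi)$. Then
\[
\|Y\|_F^2\le\lambda^2\|P_\Ecal Z\|_F^2+\|(I-P_\Ecal)Z\|_F^2\le kt^2/2 .
\]
The inequality of arithmetic and geometric means gives $\lambda^{2\dim\Ecal}t^{2k}\le\det(Y^TY)\le(t^2/2)^k$. Taking logarithms proves the claim.
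\end{proof}

\section{Learning one time step from noisy data}\label{sec:step}

This section constructs a procedure that receives arguments $z$ one after another and returns approximations of $f(z)$. Its total number of queries is bounded as long as the arguments form a compressible set, which it does not need to know. Section~\ref{sec:probe} estimates single Taylor coefficients, Section~\ref{sec:multi} selects the coefficients, and Section~\ref{sec:steperr} bounds error and cost.

\subsection{Probing Taylor coefficients}\label{sec:probe}

Each direction is probed with an amplitude that does not depend on how weakly it appears in trajectories. The following lemma combines polarization with Chebyshev interpolation and is proved in Appendix~\ref{app:probe}.

\begin{lemma}\label{lem:probe}
Let $c\in\Mcal_r$, $q\ge0$, and let $v_1,\dots,v_q$ be unit vectors. Then $\|T_q[v_1,\dots,v_q]\|\le e^qB$. For integers $D\ge\max\{q,1\}$ and $R\ge1$, set
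\[
\kappa_q=2(D+1)(2eD)^q/q! .
\]
An explicit linear combination of the responses to $2^q(D+1)R$ queries, all within $r/2$ of $c$, equals
\[
T_q[v_1,\dots,v_q]+\Delta+\varsigma g,\qquad g\sim\mathcal N(0,I_N).
\]
Here $\varsigma\le\sigma\kappa_q/\sqrt R$ depends only on $\sigma,q,D,R$. The bias satisfies $\|\Delta\|\le\kappa_qB2^{-D}$ and vanishes if $\ell\le D$.
\end{lemma}

\subsection{Multilevel operator inference}\label{sec:multi}

The procedure has an accuracy $\eta\in(0,1/2]$, a radius $h\in(0,1/100]$, and an interpolation order $D$. For levels $j\ge1$, define the weights
\[
\omega_j=33hj^22^{-j}<\tfrac12,\qquad b_j=\frac1{4j^2}.
\]
For a multi-index $\bj=(j_1,\dots,j_q)$ of length $q\ge0$, write $\omega_{\bj}=\prod_i\omega_{j_i}$, and likewise for other sequences. In sums over $\bj$, the letter $q$ denotes the length of $\bj$. Since $\sum_jb_j<1/2$, we have $\sum_{\bj}b_{\bj}\le2$. The retained multi-indices form the finite set
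\[
\Jcal=\{\bj:\ q\le\ell,\ \omega_{\bj}\ge\eta\}.
\]
Let $J$ be the largest $j$ with $\omega_j\ge\eta$, or zero if there is none. All levels that occur in $\Jcal$ are at most $J$.

Algorithm~\ref{alg:step} stores centers $c_1,c_2,\dots$. For each center it stores orthonormal bases of subspaces $\Vcal_1,\dots,\Vcal_J$ and of $\Wcal_j=\Vcal_{j-1}+\Vcal_j$, where $\Vcal_0=\{0\}$. For each center $c_a$ and each $\bj\in\Jcal$ it also stores a multilinear map $\hat T_{\bj}:\Wcal_{j_1}\times\dots\times\Wcal_{j_q}\to\R^N$. This map is given by its values on tuples of basis vectors, which we call \emph{entries}. Each entry is estimated once, with
\begin{equation}\label{eq:rep}
R_{a,\bj}=1+\left\lfloor\frac{16\,a\,\nu^2\kappa_q^2\,\omega_{\bj}^2}{\eta^2\,b_{\bj}}\right\rfloor
\end{equation}
repetitions. Fine levels have many entries, but they multiply small components of the argument and therefore need few repetitions.

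\begin{algorithm}[t]
\caption{Multilevel operator inference for one time step (stored data persist between calls)}\label{alg:step}
\begin{algorithmic}[1]
\Procedure{Step}{$z$}
\State If no center is within $hr$ of $z$, store $z$ as a new center with all $\Vcal_j=\{0\}$
\State Let $c_a$ be the first center within $hr$ of $z$, use its data below, and set $w=(z-c_a)/r$
\For{$j=1,\dots,J$}
\State If $\dist(w,\Vcal_j)>h2^{-j}$, replace $\Vcal_j$ by $\Vcal_j+\spn\{w\}$
\State Extend the basis of $\Wcal_j$ if necessary, and set $w_j=P_{\Vcal_j}w-P_{\Vcal_{j-1}}w$
\EndFor
\State For all $\bj\in\Jcal$, estimate the missing entries of $\hat T_{\bj}$ by Lemma~\ref{lem:probe} with $c=c_a$ and $R=R_{a,\bj}$
\State \Return $\sum_{\bj\in\Jcal}\hat T_{\bj}[w_{j_1},\dots,w_{j_q}]$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Error and number of queries}\label{sec:steperr}

The exponent of the noise-dependent cost is
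\begin{equation}\label{eq:mu}
\mu(\beta,\gamma)=\begin{cases}\max\{2,\beta+\gamma\}&\text{if }\ell<\infty,\\ \max\{2,\beta\}+\gamma&\text{if }\ell=\infty.\end{cases}
\end{equation}

\begin{proposition}\label{prop:step}
Let $\Gamma\ge1$ and $\beta,\gamma>0$. There are $h$ and $C$, depending only on these numbers and the class constants, and for every $\eta\in(0,1/2]$ there is $D$, with the following property. Call Algorithm~\ref{alg:step} on arguments that may depend on the data stored so far. With probability at least $1-\vartheta$, for every $k$ such that the first $k$ arguments form a $(\Gamma,\beta)$-compressible subset of $\Mcal_r$:
\begin{itemize}
\item[(a)] each of the first $k$ calls returns $f(z)$ up to an error of at most $(2B+4)\eta$;
\item[(b)] these calls store at most $C\eta^{-\beta-\gamma}$ vectors, counting centers, basis vectors, and entries;
\item[(c)] they make at most $C\eta^{-\beta-\gamma}+C\nu^2\eta^{-\mu(\beta,\gamma)}$ queries.
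\end{itemize}
If $\sigma=0$, these statements hold deterministically.
\end{proposition}

\begin{proof}
\emph{Noise.} For every $a\ge1$ and every $\bj$, draw in advance an array $G_{a,\bj}$ of size $N\times(N+p)\times\dots\times(N+p)$, with $q+1$ indices and independent standard normal components. For the entry that belongs to the basis vectors numbered $i_1,\dots,i_q$, use $G_{a,\bj}(\cdot,i_1,\dots,i_q)$ as the vector $g$ of Lemma~\ref{lem:probe}. No vector is used twice, so this reproduces the law of the algorithm.

Apply Lemma~\ref{lem:gauss} of Appendix~\ref{app:gauss} to $G_{a,\bj}$ with failure probability $\vartheta b_{\bj}2^{-a-1}$. These probabilities sum to at most $\vartheta$. Since $(1+q)^2\le4^q\le1/b_{\bj}$, with probability at least $1-\vartheta$ all multilinear norms satisfy
\begin{equation}\label{eq:event}
\|G_{a,\bj}\|^2\le4N(1+q)^2+4\log\frac{2^{a+1}}{\vartheta b_{\bj}}\le\frac{16a\,(N+\log(1/\vartheta))}{b_{\bj}} .
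\end{equation}
The rest of the proof is deterministic on this event. By \eqref{eq:rep}, the noise in $\hat T_{\bj}$ has multilinear norm at most $\eta/\omega_{\bj}$.

\emph{Stored vectors.} Let $\Scal$ be the set of the first $k$ arguments. The centers are more than $hr$ apart. Their projections onto a subspace within $hr/4$ of $\Scal$ are more than $hr/2$ apart. By comparing volumes, there are at most $(1+4\Gamma/(hr))^{n(\Scal,hr/4)}$ centers, which is bounded by a constant once $h$ is fixed.

Fix a center. The vectors $w$ have norm at most $h$. A subspace within $rh2^{-j}/4$ of $\Scal$ is within $h2^{-j}/2$ of all of them. Lemma~\ref{lem:count}, applied to $\Vcal_{j-1}$ and $\Vcal_j$, gives
\[
\dim\Wcal_j\le n_j:=4(j+1)\,\Gamma\left(\frac{2^{j+2}}{rh}\right)^{\beta}.
\]
Set $s=\beta+\gamma/2$ and fix $\theta\in(0,1/20]$ with $12e\theta(1+s/2)\le\gamma/4$. We have
\[
\sum_jn_j\omega_j^s/b_j\le C'h^{s-\beta}\sum_jj^{3+2s}2^{-j(s-\beta)},
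\]
with $C'$ independent of $h$. We can therefore fix $h$ so small that the left-hand side is at most $\theta^2/4$ and that $\omega_j\le\theta$ for all $j$. Summing over the length $q$ yields
\begin{equation}\label{eq:sum}
\sum_{\bj}(2/\theta^2)^q\,n_{\bj}\,\omega_{\bj}^s/b_{\bj}\le2,\qquad\text{and hence}\qquad\sum_{\bj\in\Jcal}2^qn_{\bj}\le2\eta^{-s}.
\end{equation}
This bounds the number of entries. If $J\ge1$, the number of basis vectors is at most $2\sum_{j\le J}n_j\le Cn_J\le C\eta^{-s}$. This proves (b).

\emph{Bias.} If $\ell<\infty$, take $D=\ell$, so that there is no bias. In all cases,
\begin{equation}\label{eq:kappa}
\kappa_q\le2(D+1)e^{2e\theta D}\theta^{-q}.
\end{equation}
Let $\ell=\infty$. By the Cauchy--Schwarz inequality, the bias of $\hat T_{\bj}$ has multilinear norm at most $\sqrt{n_{\bj}}\,\kappa_qB2^{-D}$. From $\omega_{\bj}\le\theta^q$, \eqref{eq:sum}, \eqref{eq:kappa}, and $e^{2e\theta}/2<0.66<e^{-1/3}$, we get
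\[
\omega_{\bj}\sqrt{n_{\bj}}\,\kappa_qB2^{-D}\le C_0e^{-D/3}\eta^{-s/2},
\]
with $C_0\ge1$ depending only on $B$. Take $D=\lceil3\log(C_0\eta^{-1-s/2})\rceil$. Then the bias has norm at most $\eta/\omega_{\bj}$. Moreover $D\ge q$ for $\bj\in\Jcal$, because $\eta\le20^{-q}$. In both cases, on the domain of $\hat T_{\bj}$,
\begin{equation}\label{eq:block}
\|\hat T_{\bj}-T_q\|\le2\eta/\omega_{\bj}.
\end{equation}

\emph{Error.} Set $w_{J+1}=w-P_{\Vcal_J}w$, so that $w=w_1+\dots+w_{J+1}$. After the updates, $\dist(w,\Vcal_j)\le h2^{-j}$ for $0\le j\le J$. Thus $\|w_j\|\le3h2^{-j}\le\omega_jb_j/e$ for $1\le j\le J+1$. Expand \eqref{eq:taylor} into the terms $T_q[w_{j_1},\dots,w_{j_q}]$. A term with $\bj\notin\Jcal$ either vanishes because $q>\ell$, or has norm at most $B\omega_{\bj}b_{\bj}\le B\eta b_{\bj}$. A term with $\bj\in\Jcal$ is reproduced up to $2\eta b_{\bj}$ by \eqref{eq:block}. Summing over $\bj$ proves (a).

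\emph{Queries.} The center $c_a$ causes at most $\sum_{\bj\in\Jcal}n_{\bj}2^q(D+1)R_{a,\bj}$ queries, and $a\le C$. For $\bj\in\Jcal$ we have $\eta\le\omega_{\bj}\le1$, so $\eta^{-2}\omega_{\bj}^2\le\eta^{-\max\{2,s\}}\omega_{\bj}^s$. By \eqref{eq:rep}, \eqref{eq:sum}, and \eqref{eq:kappa}, the total number of queries is at most
\[
C(D+1)^3e^{4e\theta D}\left(\eta^{-s}+\nu^2\eta^{-\max\{2,s\}}\right).
\]
The factor in front is constant if $\ell<\infty$. Otherwise it is at most $C\eta^{-\gamma/2}$, by the choice of $\theta$ and $D$. This proves (c).
\end{proof}

\begin{corollary}[cf.~\cite{LZ}]\label{cor:image}
If $\Scal\subset\Mcal_r$ is $(\Gamma,\beta)$-compressible and $\gamma>0$, then $f(\Scal)$ is $(C,\beta+\gamma)$-compressible, where $C$ depends only on $\Gamma,\beta,\gamma$ and the class constants.
\end{corollary}

\begin{proof}
Let $t\in(0,1]$ and run Algorithm~\ref{alg:step} with $\sigma=0$ and $\eta=t/(2B+4)$. As long as some point of $\Scal$ would cause a vector to be stored, call the algorithm on such a point. By (b) this ends. Afterwards, the output for any $z\in\Scal$ lies in the span of the stored entries, and by (a) it is within $t$ of $f(z)$. Finally, $\|f\|\le B$ on $\Scal$.
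\end{proof}

\section{Active learning of models that are accurate for all times}\label{sec:active}

Proposition~\ref{prop:step} cannot be iterated indefinitely, because its outputs are slightly less compressible than its arguments. Projecting at every step does not resolve this, since (A1) does not make Galerkin models stable. For example, $\left(\begin{smallmatrix}0&4\\0&0\end{smallmatrix}\right)$ is nilpotent, but its Galerkin operator on $\spn\{(1,1)\}$ equals $2$. Section~\ref{sec:avg} shows that the dynamics restore compressibility if they are left alone for
\[
m=\lceil72\tau^2\rceil
\]
steps. Section~\ref{sec:alg} describes the resulting method, and Section~\ref{sec:main} proves the main theorem.

\subsection{Compression by exact time steps}\label{sec:avg}

Assumption (A1) controls the states of $\eps$-trajectories only down to the scale $\tau\eps$. The next proposition goes below the scale $\eps$.

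\begin{proposition}\label{prop:avg}
Let (A1) and (A2) hold and let $\gamma>0$. There are $C,\eps_0>0$, depending only on $\gamma$ and the class constants, such that for $0<\eps\le\eps_0$ there is a subspace $\Fcal\subset\R^N$ with $\dim\Fcal\le C\eps^{-1/\alpha-\gamma}$ and the following properties. Every admissible initial condition is within $\eps/8$ of $\Fcal$. If $(y_i)$ is an $\eps$-trajectory with $y_{i+1}=f(y_i,u_i)$ for $k\le i<k+m$, then
\[
\dist(y_{k+m},\Fcal)\le\eps/8 .
\]
\end{proposition}

\begin{proof}
Assume $2\tau\eps\le r$. By \eqref{eq:dim} there are subspaces $\Ecal,\Ecal'\subset\R^N$ of dimension at most $(\Lambda/\eps)^{1/\alpha}$ such that the states of all $\eps$-trajectories are within $2\tau\eps$ of $\Ecal$, and the states of all $2\tau\eps$-trajectories are within $3\tau^2\eps$ of $\Ecal'$. Define
\[
\Scal_0=\{(x,u)\in\Mcal_{2\tau\eps}:x\in\Ecal\},\qquad\Scal_{j+1}=\{(x,u)\in\Mcal_{2\tau\eps}:x\in f(\Scal_j)\}.
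\]
The set $\Scal_0$ is $(C,1/\alpha)$-compressible by Lemma~\ref{lem:slice}. Since $\Scal_{j+1}\subset f(\Scal_j)\times\Ucal$, we have $n(\Scal_{j+1},t)\le n(f(\Scal_j),t/2)+n(\Ucal,t/2)$. Corollary~\ref{cor:image} and induction show that $\Scal_j$ is $(C,1/\alpha+j\gamma/m)$-compressible for $j<m$. Hence there is a subspace $\Fcal\supset\Ecal'$ of dimension at most $C\eps^{-1/\alpha-\gamma}$ that is within $\eps/24$ of all initial conditions and of all states in $\Scal_0,\dots,\Scal_{m-1}$.

Let $(y_i)$ be as in the statement. For $k<i\le k+m$, set $e_i=y_i-P_\Ecal y_i$, so that $\|e_i\|\le2\tau\eps$, and let
\[
\Phi_i=\partial_xf(y_{k+m-1},u_{k+m-1})\cdots\partial_xf(y_i,u_i),\qquad\Phi_{k+m}=I .
\]
Consider a sequence $(y_i')$ that agrees with $(y_i)$ up to time $k$ and continues by
\[
y_i'=f(y_{i-1}',u_{i-1})+p_i,\qquad\|p_i\|\le2\tau\eps,\qquad k<i\le k+m .
\]
It is an initial segment of a $2\tau\eps$-trajectory. If $\eps_0$ is small, then \eqref{eq:lip} and induction over the $m$ steps give $\|y_i'-y_i\|\le2\tau mL^m\eps\le r/2$ and
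\begin{equation}\label{eq:lin}
y_{k+m}'=y_{k+m}+\sum_{i=k+1}^{k+m}\Phi_ip_i+O(\eps^2).
\end{equation}
The constant in the remainder depends only on $\tau$ and $L$.

We use $m+1$ such sequences. Let $v$ be the final state for the forcing with $p_i=e_i$ at all times. For each $i$, let $v^{(i)}$ be the final state for the forcing that is $-e_i$ at time $i$ and zero at the other times. The first-order terms in \eqref{eq:lin} cancel in the sum, so
\begin{equation}\label{eq:avg}
y_{k+m}=\frac1{m+1}\Bigl(v+\sum_{i=k+1}^{k+m}v^{(i)}\Bigr)+O(\eps^2).
\end{equation}
The state $v$ is within $3\tau^2\eps$ of $\Ecal'\subset\Fcal$. The sequence that ends in $v^{(i)}$ passes through $P_\Ecal y_i\in\Ecal$ at time $i$ and is exact afterwards. Thus $(v^{(i)},u_{k+m})\in\Scal_{k+m-i}$, and $v^{(i)}$ is within $\eps/24$ of $\Fcal$. By \eqref{eq:avg},
\[
\dist(y_{k+m},\Fcal)\le\frac{3\tau^2\eps}{m+1}+\frac{\eps}{24}+C\eps^2\le\frac\eps8
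\]
if $\eps_0$ is small enough.
\end{proof}

The subspace $\Fcal$ is used only in the analysis and is never computed.

\subsection{Active multilevel operator inference}\label{sec:alg}

Algorithm~\ref{alg:main} uses $m$ copies of Algorithm~\ref{alg:step} in cyclic order. Each copy has its own stored data, the failure probability $\vartheta/m$, and the accuracy
\[
\eta=\frac{\eps}{8mL^m(2B+4)} .
\]
Once per cycle, the state is projected onto a subspace $\Vcal_*\subset\R^N$, which is initially $\{0\}$. All stored data persist from one scenario to the next. The method solves no optimization problem. It queries the high-dimensional system only when a simulation needs an entry that is not yet stored.

\begin{algorithm}[t]
\caption{Active multilevel operator inference}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{Simulate}{$x_0,u_0,u_1,\dots$}
\State Set $\tilde x_0=x_0$
\For{$k=0,1,\dots$}
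\If{$m$ divides $k$}
\State If $\dist(\tilde x_k,\Vcal_*)>\eps/2$, replace $\Vcal_*$ by $\Vcal_*+\spn\{\tilde x_k\}$
\State Set $\hat x_k=P_{\Vcal_*}\tilde x_k$
\Else
\State Set $\hat x_k=\tilde x_k$
\EndIf
\State Output $\hat x_k$ and set $\tilde x_{k+1}=\textsc{Step}_{k\bmod m}(\hat x_k,u_k)$
\EndFor
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Error of predicted states and total number of queries}\label{sec:main}

\begin{theorem}\label{thm:main}
Let (A1) and (A2) hold and let $\gamma>0$. There are $C,\eps_0>0$, depending only on $\gamma$ and the class constants, such that the following holds for $0<\eps\le\eps_0$, with parameters $h,D$ of the copies that depend only on these quantities and $\eps$. Run Algorithm~\ref{alg:main} on any sequence of admissible scenarios, which may be chosen and interrupted depending on the stored data and earlier outputs. With probability at least $1-\vartheta$:
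\begin{itemize}
\item[(i)] in every scenario, $\|\hat x_0-x_0\|\le\eps$ and $\|\hat x_{k+1}-f(\hat x_k,u_k)\|\le\eps$ for all $k$;
\item[(ii)] at most $\bar n=C\eps^{-1/\alpha-\gamma}$ vectors are ever stored, and all predicted states lie in one subspace of dimension at most $\bar n$;
\item[(iii)] all queries are within $r/2$ of $\Mcal_\eps$, and their number, over all scenarios and all times, is
\[
K\le C\eps^{-1/\alpha-\gamma}+C\sigma^2\bigl(N+\log(1/\vartheta)\bigr)\,\eps^{-\mu(1/\alpha,\gamma)} .
\]
\end{itemize}
In particular, if $f$ is a polynomial, $\alpha>1/2$, and $\gamma\le2-1/\alpha$, then the last exponent is $\mu=2$.
\end{theorem}

\begin{proof}
\emph{Parameters.} Take $\eps_0\le r$ and $\Fcal$ from Proposition~\ref{prop:avg} with $\gamma/4$ in place of $\gamma$. Set
\[
\beta_i=\frac1\alpha+\frac\gamma2+\frac{i\gamma}{2m},\qquad i=0,\dots,m .
\]
Choose a constant $A_0\ge1$ such that, for all $\eps\le\eps_0$,
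\begin{equation}\label{eq:A0}
2\dim(\Fcal)\log_2\bigl(4(\Lambda+\tau)/\eps\bigr)\le A_0\eps^{-\beta_0}.
\end{equation}
Given $A_i$, let $\Gamma_i$ be the constant of Lemma~\ref{lem:slice} for $A_i$ and $\beta_i$. Tune copy $i$ by Proposition~\ref{prop:step} for $\Gamma_i$, $\beta_i$, and $\gamma/(2m)$. Since $\eta$ is a fixed multiple of $\eps$, the bound in (b) for this copy is at most $A_{i+1}\eps^{-\beta_{i+1}}$ for a constant $A_{i+1}\ge1$. The definition is not circular, because $A_0$ does not depend on any of the copies.

We work on the event that \eqref{eq:event}, with $\vartheta/m$ in place of $\vartheta$, holds for all copies. It has probability at least $1-\vartheta$.

\emph{Induction over the calls.} We claim that every call $\textsc{Step}_i(\hat x_k,u_k)$ satisfies two conditions.
\begin{itemize}
\item[(1)] The states $\hat x_0,\dots,\hat x_k$ of the current scenario are an initial segment of an $\eps$-trajectory.
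\item[(2)] The states passed to copy $i$ so far, including $\hat x_k$, span a space of dimension at most $A_i\eps^{-\beta_i}$.
\end{itemize}
Suppose that both hold for all earlier calls. By Lemma~\ref{lem:slice} with $\delta=\eps$, the earlier arguments of each copy $j$ form a $(\Gamma_j,\beta_j)$-compressible subset of $\Mcal_\eps$. Proposition~\ref{prop:step} therefore applies to all earlier calls, and each of them had an error of at most $\zeta=\eps/(8mL^m)$.

By construction, $\|\hat x_k-\tilde x_k\|\le\eps/2$. Either $k=0$ and $\tilde x_0=x_0$, or $\|\tilde x_k-f(\hat x_{k-1},u_{k-1})\|\le\zeta\le\eps/2$. This gives (1). It also shows that $\tilde x_k$ is a state of an $\eps$-trajectory, so $\|\tilde x_k\|\le\Lambda+\tau$.

If $i\ge1$, the states passed to copy $i$ are outputs of earlier calls of copy $i-1$. They lie in the span of its entries, and (2) follows from Proposition~\ref{prop:step}(b).

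If $i=0$, the states lie in $\Vcal_*$. Every vector that has been added to $\Vcal_*$ is an initial condition, or a state $\tilde x_l$ in some scenario with $l$ a positive multiple of $m$. In the second case, set $y_j=\hat x_j$ for $j\le l-m$ and continue $(y_j)$ by exact steps. This is an $\eps$-trajectory, so $\dist(y_l,\Fcal)\le\eps/8$ by Proposition~\ref{prop:avg}. The algorithm does not project strictly between the times $l-m$ and $l$. Hence \eqref{eq:lip} gives
\[
\|\tilde x_l-y_l\|\le(1+L+\dots+L^{m-1})\zeta\le\eps/8 .
\]
All added vectors are thus within $\eps/4$ of $\Fcal$, while each is more than $\eps/2$ from the span of its predecessors. Lemma~\ref{lem:count} with $t=\eps/2$ and \eqref{eq:A0} give $\dim\Vcal_*\le A_0\eps^{-\beta_0}$. This proves (2) and completes the induction.

\emph{Conclusion.} Condition (1) is statement (i). The predicted states lie in the sum of $\Vcal_*$ and the span of all entries, so (ii) follows from Proposition~\ref{prop:step}(b) and $\beta_m=1/\alpha+\gamma$. All centers lie in $\Mcal_\eps$, and all queries are within $r/2$ of a center. Summing Proposition~\ref{prop:step}(c) over the copies gives (iii), because $\mu(\beta_i,\gamma/(2m))\le\mu(1/\alpha,\gamma)$ for $i<m$ and $N+\log(m/\vartheta)\le C(N+\log(1/\vartheta))$.
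\end{proof}

Because the bounds do not depend on the number of scenarios, all queries can be moved into an offline phase.

\begin{corollary}\label{cor:offline}
In the setting of Theorem~\ref{thm:main}, let the admissible scenarios be known, and let their initial segments of each length form a Borel set. With probability at least $1-\vartheta$, the number of queries in (iii) yields a fixed model of dimension at most $\bar n$ that satisfies (i) for every admissible scenario without further queries. If \eqref{eq:inc} holds, then $\|\hat x_k-x_k\|\le\tau\eps$ for all scenarios and all $k$.
\end{corollary}

\begin{proof}
As long as there is a scenario on which Algorithm~\ref{alg:main} would store a new vector, run it up to and including the first such step. Whether a scenario has this property is determined by the stored data, without queries. The condition is Borel in the data and the initial segment, so the choice can be made universally measurable by the Jankov--von Neumann selection theorem. By (ii), the process ends, and afterwards no scenario causes a query. The proof of Theorem~\ref{thm:main} is deterministic on an event defined by the arrays $G_{a,\bj}$ alone. On this event, (i) therefore holds for every possible next scenario. The last statement is \eqref{eq:inc} with $\delta=\eps$.
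\end{proof}

In an orthonormal basis of the subspace in (ii), the fixed model is an $m$-periodic, piecewise polynomial system. After the inner products of the stored vectors have been precomputed, a time step costs $O(\bar n(\bar n+p))$ operations. Thus the online cost is quadratic in $\bar n$ for every degree $\ell$, and it is independent of $N$.

The model cannot blow up, in contrast to some of the inferred models in the experiments of \cite{UWWP}, because (i) implies $\|\hat x_k\|\le\Lambda+\tau$. For chaotic systems, (i) is a backward error bound. It is the hypothesis of shadowing theorems \cite{Pil}, and it makes time averages nearly invariant under the true dynamics. Indeed, for autonomous $f$ and any $1$-Lipschitz function $\varphi$, telescoping gives
\[
\Bigl|\frac1k\sum_{i<k}\bigl(\varphi(f(\hat x_i))-\varphi(\hat x_i)\bigr)\Bigr|\le\eps+\frac{2(\Lambda+\tau)}k .
\]

Finally, suppose that a basis $V$ with $n\ge p$ columns is given, as in \cite{UWWP}, and that its Galerkin model satisfies (A1) and (A2). Re-projection queries this model with noise $\mathcal N(0,\sigma^2I_n)$. Theorem~\ref{thm:main} then applies to it with $n$ in place of $N$.

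\section{Lower bounds on the number of queries}\label{sec:lower}

We now show that the exponents in Theorem~\ref{thm:main} are optimal, and that it is necessary to query away from the trajectories. Section~\ref{sec:tree} describes the hard systems and Section~\ref{sec:results} proves the bounds.

\subsection{A quadratic system on a binary tree}\label{sec:tree}

Let $\rho=2^{-\alpha}$, let $Q\ge1$ be an integer, and set $n=2^Q$. Split $\R^N=\Tcal\oplus\Zcal$ orthogonally, where $\Tcal$ has an orthonormal basis $e_v$ indexed by the $2n-1$ binary words $v$ of length at most $Q$. The words of length $j$ form \emph{level} $j$, and those of length $Q$ are the \emph{leaves}. Let $\Pi:\R^N\to\R^n$ extract the leaf coordinates. For $i\in\{0,1\}$, let $S_ie_v=e_{vi}$ if $v$ is not a leaf, and let $S_i$ vanish on the leaves and on $\Zcal$. For a linear map $G:\R^n\to\Zcal$ and $g\in\Zcal$, define
\begin{equation}\label{eq:tree}
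f(x,u)=e_\emptyset+\rho\bigl((1-u)S_0+uS_1\bigr)x+G\Pi x+\rho^Qg .
\end{equation}
The admissible scenarios are $x_0=0$ with any infinite sequence of scalar inputs $u_k\in[0,1]$.

\begin{lemma}\label{lem:tree}
If $\|G\|\le3$ and $\|g\|\le3$, then \eqref{eq:tree} satisfies (A1), (A2), and \eqref{eq:inc} with $\ell=2$, $r=1$, $\tau=5/(1-\rho)$, and constants $\Lambda,B$ that depend only on $\alpha$.
\end{lemma}

\begin{proof}
The $\Tcal$-component evolves on its own and contracts with factor $\rho$. A $\delta$-trajectory therefore deviates from the exact one by at most $\delta/(1-\rho)$ in $\Tcal$, and by at most $3\delta/(1-\rho)+\delta$ in $\Zcal$. This proves \eqref{eq:inc}.

By induction, level $j$ of an exact state has norm at most $\rho^j$, and its $\Zcal$-component has norm at most $6\rho^Q$. For $0\le j\le Q+1$, the input axis and the levels $0,\dots,j-1$ span a space of dimension $2^j$ that is within $(1/(1-\rho)+6/\rho)2^{-\alpha j}$ of $\Mcal_0$. Moreover, $\Mcal_0$ is bounded in terms of $\alpha$ and spans a space of dimension at most $3n+1\le2^{Q+2}$. Together with \eqref{eq:inc}, this gives (A1). Since $\Mcal_1$ is bounded and $f$ is quadratic with bounded operators, (A2) holds.
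\end{proof}

\subsection{Results}\label{sec:results}

Fix $H\ge1$. A \emph{method} makes at most $K$ queries at states of norm at most $H$, adaptively and possibly at random, and predicts the states of all scenarios. It may interleave queries and predictions, and it knows everything about \eqref{eq:tree} except $G$ and $g$. Some bound on the queries is necessary, since arbitrarily large states would remove the effect of the noise on $G$. The queries in Theorem~\ref{thm:main} obey such a bound.

A method is \emph{trajectory-based} at accuracy $\eps$ if every query has an admissible input and a state within $H\eps$ of either an exact reachable state or an earlier response. This includes running the noisy system with arbitrary inputs and restarts. It also includes every rule that selects reachable states from a dictionary and projects them onto a basis of accuracy $H\eps$.

\begin{theorem}\label{thm:lower}
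For $\alpha>0$ and $H\ge1$ there are $c,\eps_0>0$ such that the following holds for $0<\eps\le\eps_0$ and $N\ge\eps^{-1/\alpha}/c$, with a suitable depth $Q$. Suppose that, for every system in Lemma~\ref{lem:tree}, a method predicts all states of all scenarios within $\tau\eps$ with probability at least $3/4$. Then
\begin{equation}\label{eq:lower1}
K\ge c\left(\eps^{-1/\alpha}+N\sigma^2\eps^{-\max\{2,1/\alpha\}}\right).
\end{equation}
If the method is trajectory-based and $N\sigma^4\le\eps^{4+2/\alpha}$, then
\begin{equation}\label{eq:lower2}
K\ge c\,N\sigma^2\eps^{-2-1/\alpha}.
\end{equation}
\end{theorem}

By \eqref{eq:inc}, the theorem applies to every method that outputs $\eps$-trajectories. The additional condition for \eqref{eq:lower2} holds for all large $N$ if the noise level $N\sigma^2$ is fixed.

\begin{proof}
Let $Q$ be the largest integer with $\rho^Q\ge2\tau\eps$. Then $\frac12(2\tau\eps)^{-1/\alpha}<n\le\eps^{-1/\alpha}$ and $\rho^Q<2\tau\eps/\rho$. For small $c$ and $\eps_0$, we have $Q\ge1$ and $N'=\dim\Zcal\ge\max\{n,N/2,200\}$.

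\emph{Random $G$.} Let $g=0$ and let $G$ have independent $\mathcal N(0,1/N')$ components. By Lemma~\ref{lem:gauss}, $\|G\|\le3$ except with probability $e^{-N'/2}$. The method therefore succeeds with probability at least $3/4-e^{-N'/2}$.

Let $a_k\in\R^n$ be the leaf coordinates of the $k$th query, with $a_k=0$ for unused queries. The response depends on $G$ only through $Ga_k$. Given the responses and the randomness of the method, Bayes' formula shows that the rows of $G$ are independent Gaussian vectors with covariance
\[
\Sigma=\Bigl(N'I+\sigma^{-2}\sum\nolimits_ka_ka_k^T\Bigr)^{-1}.
\]
For $\sigma=0$ this is read as a limit. Adaptivity does not change the formula, because each $a_k$ is a function of earlier responses and the randomness. The matrix $\Sigma$ has the eigenvalue $1/N'$ at least $n-K$ times, and $\tr\Sigma\ge n^2/\tr(\Sigma^{-1})$ for $\sigma>0$. Hence, on the event
\begin{equation}\label{eq:few}
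K\le n/2\qquad\text{or}\qquad\sum\nolimits_k\|a_k\|^2\le nN'\sigma^2,
\end{equation}
we have $\tr\Sigma\ge n/(2N')$, and some leaf $v$ has $\Sigma_{vv}\ge1/(2N')$.

The column $G_v$ is conditionally Gaussian with covariance $\Sigma_{vv}I$. Among balls of a given radius, the one centered at the mean has the largest Gaussian measure \cite{And}. On the event \eqref{eq:few}, any ball of radius $1/2$ thus contains $G_v$ with conditional probability at most $\mathbb P(\chi^2_{N'}\le N'/2)\le8/N'$, by Chebyshev's inequality.

If the inputs $u_1,\dots,u_Q$ spell the word $v$, then the $\Zcal$-component of $x_{Q+2}$ is $\rho^QG_v$. A prediction within $\tau\eps\le\rho^Q/2$ determines $G_v$ within $1/2$. It follows that \eqref{eq:few} fails with probability at least $3/4-e^{-N'/2}-8/N'>1/2$. Since $\|a_k\|\le H$, we obtain $K>n/2$ and $K>nN'\sigma^2/H^2$.

\emph{Random $g$.} Let $\sigma>0$, $G=0$, and $g\sim\mathcal N(0,I/N')$. The conditional covariance of $g$ is $\lambda I$ with $\lambda\ge(N'+K\rho^{2Q}/\sigma^2)^{-1}$, and the $\Zcal$-component of $x_1$ is $\rho^Qg$. If $K\le N'\sigma^2\rho^{-2Q}$, then $\lambda\ge1/(2N')$, and the same argument bounds the success probability by $8/N'$. Since $\|g\|\le3$ except with probability $e^{-N'/2}$, this is impossible. Thus $K>N'\sigma^2\rho^{-2Q}$. The three bounds on $K$ give \eqref{eq:lower1}.

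\emph{Trajectory-based methods.} Return to random $G$ and suppose that \eqref{eq:lower2} fails. By Markov's inequality and a union bound, the $\Tcal$-components of all noise vectors have norm at most $\eps$, except with probability
\[
2nK\sigma^2/\eps^2\le2cN\sigma^4\eps^{-4-2/\alpha}\le2c\le1/8 .
\]
Work on this event and on $\|G\|\le3$. Let $\Acal$ be the set of $\Tcal$-components of exact states. For admissible inputs, the $\Tcal$-part of $f$ maps $\Acal$ into itself and contracts with factor $\rho$. Set $d=(H+1)\eps/(1-\rho)$. If the $\Tcal$-components of all earlier queries are within $d$ of $\Acal$, then those of the responses are within $\rho d+\eps$. That of the next query is then within $\rho d+\eps+H\eps=d$.

By induction, $\|a_k\|\le\rho^Q+d\le C_1\eps$ for all $k$, where $C_1$ depends only on $\alpha$ and $H$. For small $c$,
\[
\sum\nolimits_k\|a_k\|^2\le cC_1^2N\sigma^2\eps^{-1/\alpha}\le nN'\sigma^2 .
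\]
So \eqref{eq:few} holds with probability at least $7/8-e^{-N'/2}>1/2$, which contradicts the first part of the proof.
\end{proof}

The exponent of the dimension in Theorem~\ref{thm:main} is optimal as well. If a subspace $\Ecal$ is within $\tau\eps$ of all exact states of \eqref{eq:tree}, then $\Pi\Ecal$ is within $1/2$ of the $n$ coordinate vectors of $\R^n$. Taking the trace of its projection gives $\dim\Ecal\ge3n/4$.

\section{Conclusions}

We determined the exponents that govern the number of noisy queries needed to learn a reduced model of a polynomial or analytic system. They depend on the decay of the Kolmogorov widths alone. The degree of the nonlinearity, an infinite time horizon, and chaos do not change them. Two design choices make this possible: weak directions are probed at large amplitude, and states are projected only after the dynamics have compressed the earlier errors.

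The results have limitations. They concern rates, and the constants from the proofs grow very rapidly with $\tau$ and $1/\gamma$; the method has not been tested numerically. The upper and lower bounds differ by a factor $\eps^{-\gamma}$, except in the noise-dominated regime of polynomial systems with $\alpha>1/2$. Without incremental stability, the guarantee bounds the residual and not the distance to the exact trajectory. As with re-projection, the system has to be restarted at chosen states. The search over scenarios in Corollary~\ref{cor:offline} needs no queries but may be computationally expensive, whereas Algorithm~\ref{alg:main} itself needs no search.

\appendix
\section{Norms of Gaussian arrays}\label{app:gauss}

The following bound is standard.

\begin{lemma}\label{lem:gauss}
Let $G$ be an array of size $N_0\times\dots\times N_q$ with independent standard normal components. Let $\|G\|$ be the maximum of $\langle G,v_0\otimes\dots\otimes v_q\rangle$ over unit vectors. Then, for $t\ge0$,
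\[
\mathbb P\Bigl(\|G\|>\sum\nolimits_i\sqrt{N_i}+t\Bigr)\le e^{-t^2/2}.
\]
\end{lemma}

\begin{proof}
For $t_i\in[-1,1]$ we have $1-\prod_it_i\le\sum_i(1-t_i)$, by induction from $(1-t_0)(1-t_1)\ge0$. With $t_i=\langle v_i,v_i'\rangle$, this shows that the increments of the process $\langle G,v_0\otimes\dots\otimes v_q\rangle$ have no larger variance than those of $\sum_i\langle g_i,v_i\rangle$, where the $g_i$ are independent standard normal vectors. The Sudakov--Fernique inequality \cite[Theorem 7.2.11]{Ver} orders the expected suprema accordingly, so $\mathbb E\|G\|\le\sum_i\sqrt{N_i}$. The norm is a $1$-Lipschitz function of the components. It therefore exceeds its mean by more than $t$ with probability at most $e^{-t^2/2}$ \cite[Theorem 5.6]{BLM}.
\end{proof}

\section{Proof of Lemma~\ref{lem:probe}}\label{app:probe}

For $\chi\in\{\pm1\}^q$, set $w_\chi=(\chi_1v_1+\dots+\chi_qv_q)/q$, which has norm at most one. For $q=0$ there is one sign pattern, and we set $w_\chi=0$ and $0^0=1$. The polarization identity reads
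\begin{equation}\label{eq:polar}
T_q[v_1,\dots,v_q]=\frac{q^q}{2^qq!}\sum_\chi\chi_1\cdots\chi_q\,T_q[w_\chi,\dots,w_\chi].
\end{equation}
With \eqref{eq:taylor} and $q^q/q!\le e^q$, it gives the first claim.

Let $\varphi_k$ be the Chebyshev polynomials and let $t_0,\dots,t_D$ be the zeros of $\varphi_{D+1}$. By discrete orthogonality, the coefficient of $t^q$ in a polynomial $\psi$ of degree at most $D$ equals $\sum_i\lambda_i\psi(t_i)$, where
\[
\lambda_i=\frac1{(D+1)\,q!}\Bigl(\varphi_0^{(q)}(0)+2\sum_{k=1}^D\varphi_k(t_i)\,\varphi_k^{(q)}(0)\Bigr).
\]
Chebyshev's differential equation gives $\varphi_k^{(j+2)}(0)=-(k^2-j^2)\varphi_k^{(j)}(0)$. Since $|\varphi_k(0)|\le1$ and $|\varphi_k'(0)|\le k$, we get $|\varphi_k^{(q)}(0)|\le D^q$ for $k\le D$. Hence $\sum_i|\lambda_i|\le2(D+1)D^q/q!$.

Let $\bar y_{\chi,i}$ be the mean of the responses to $R$ queries at $c+rt_iw_\chi/2$. The estimator is
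\[
\frac{q^q}{q!}\sum_\chi\chi_1\cdots\chi_q\sum_{i=0}^D\lambda_i\,\bar y_{\chi,i}.
\]
Its coefficients depend only on $q$ and $D$, and their absolute values sum to at most $\kappa_q$. This gives the statement on the noise. For $|t|\le1$,
\[
f(c+rtw_\chi/2)=\sum_{k\ge0}2^{-k}t^k\,T_k[w_\chi,\dots,w_\chi].
\]
By \eqref{eq:polar}, the terms with $k\le D$ contribute exactly $T_q[v_1,\dots,v_q]$ to the estimator. The remaining terms have total norm at most $B2^{-D}$ and vanish if $\ell\le D$. This gives the statement on the bias. \qed

\end{document}
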